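\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\epsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\mathbf d}
\newcommand{\cB}{\mathcal B}
\newcommand{\cT}{\mathcal T}

\begin{document}
\title{Zeroth-Order Stochastic Nonconvex Optimization\\ under a One-Sided Laplacian Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Complexity bounds for finding a small gradient from function values usually assume that the gradient is Lipschitz, globally or block by block. We show that for unconstrained problems the single inequality $\Delta f\le S$ on the Laplacian is enough. If the initial gap is at most $D$ and the gradient noise has variance at most $\sigma^2$, a Gaussian selection method finds a point with $\|\nabla f\|\le\eps$, with probability $2/3$, in $O(SD\eps^{-2}(1+\sigma^2\eps^{-2}))$ two-point oracle calls. The bound contains neither the dimension nor a Lipschitz constant, and the Hessian may be unbounded. In dimension three or more, no deterministic method has finite complexity on this class, even with exact derivatives of all orders. We also prove a matching lower bound for each fixed curvature profile. Functions with $-A\preceq\nabla^2f\preceq A$ require $\Omega(Q)$ calls, where $Q=\tr(A)D\sigma^2\eps^{-4}$, provided that each call uses a fresh sample, $\sigma\ge\eps$, the nonzero eigenvalues of $A$ are at least $C\eps^2/D$, and $\tr(A)/\|A\|\ge C\log^2Q$. In this regime the usual smoothness assumptions matter only through the Laplacian bound they imply. In particular, in this regime the problem with block sizes $n_s$ and block Lipschitz constants $L_s$ has complexity $\Theta(D\sigma^2\eps^{-4}\sum_sn_sL_s)$.
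\end{abstract}

\section{Introduction}
We consider the stochastic optimization problem
\begin{equation}\label{pro}
f^*=\inf_{x\in\R^n}\big\{f(x)=\E_\xi[F(x,\xi)]\big\},
\end{equation}
where $f$ may be nonconvex and only values of $F$ can be observed. One call to the stochastic zeroth-order oracle (SZO) names two points and returns the values of $F(\cdot,\xi)$ at both, for a fresh sample $\xi$. We look for an $\eps$-stationary point, meaning a point with $\|\nabla f(x)\|\le\eps$. A random point that is $\eps$-stationary with probability at least $1-\Lambda$ is an $(\eps,\Lambda)$-solution. Throughout, $D$ bounds the initial gap and $\sigma^2$ bounds the variance of $\nabla F(x,\xi)$.

For samples with $L$-Lipschitz gradients, Ghadimi and Lan \cite{GL}, building on \cite{NS}, obtained a complexity with leading term $nLD\sigma^2/\eps^4$. Yu and Ho \cite{YH} split the variables into $b$ blocks, with sizes $n_s$ and block Lipschitz constants $L_s$, and update one block at a time. The leading term of their bound for \eqref{pro} is $b^2n\hat LD\sigma^2/\eps^4$, where $\hat L=\max_sL_s$ (their $\eps$ is our $\eps^2$). In their Section 3.1 they ask how far the influence of $b$ and of the $L_s$ can be reduced. For the $L_s$, they point to the customary treatment of the Lipschitz gradient condition as the obstacle.

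Block constants constrain only the diagonal blocks of the Hessian. One consequence is
\begin{equation}\label{lap}
\Delta f=\tr\nabla^2f\le S,
\end{equation}
with $S=\sum_sn_sL_s$. On its own, \eqref{lap} is very weak. When $n\ge2$ it allows arbitrarily large positive curvature in any direction, as long as negative curvature compensates in other directions. It therefore gives no descent inequality along a line, which is the starting point of the standard analyses. Our purpose is to show that \eqref{lap} nevertheless suffices, and that in a wide regime the stronger assumptions do not lower the complexity.

Traces have appeared before in the analysis of smooth problems. They govern evolution strategies on quadratics \cite{Beyer}, and coordinate descent pays for the sum of the coordinate Lipschitz constants \cite{Nes}. Zeroth-order rates with an effective rank in place of $n$ are given in \cite{Mal,Yue}. The closest results are those of Peng, Tang and Jia \cite{PTJ} and of \cite{TN}. For exact values of an $L$-smooth function whose curvature has trace at most $S$, \cite{PTJ} obtains $O((S+L)D/\eps^2)$ evaluations. It also studies the cost of determinism, and gives a randomized lower bound from quadratics with at most $\min\{n,SD/\eps^2\}$ unknown coordinates. The paper \cite{TN} assumes a bound on the nuclear norm of the Hessian. All of these settings include a bound on the curvature in individual directions.

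On the side of stochastic lower bounds, Xia and Yuan \cite{XY} proved $\Omega(n\eps^{-4})$ for $L$-smooth objectives with Lipschitz samples, in dimension at least of order $\eps^{-2}$. Zhang et al.\ \cite{Zh} proved a bound linear in $n$ for Goldstein stationarity on a ball, in logarithmic dimension. Both allow samples to be reused, which we do not. Our lower bound addresses a different question: the cost of each prescribed anisotropic curvature profile, when every sample has that profile.

The contributions are as follows.

(\textbf{i}) Under \eqref{lap} and bounded gradient variance, a Gaussian selection method (ZS-GS) finds an $(\eps,1/3)$-solution of \eqref{pro} with
\begin{equation}\label{rate}
O\Big(\frac{SD}{\eps^2}\Big(1+\frac{\sigma^2}{\eps^2}\Big)\Big)
\end{equation}
calls, in every dimension (Theorem \ref{upper} and Corollary \ref{corup}). The guarantee concerns the gradient of $f$ itself. It is not a statement about a smoothed gradient, or about a Goldstein subdifferential as in \cite{KS}. A two-phase version reaches confidence $1-\Lambda$ at a cost polylogarithmic in $1/\Lambda$ and still free of $n$ (Theorem \ref{twophase}).

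(\textbf{ii}) Randomization is indispensable. For $n\ge3$, no deterministic method has a finite query bound under \eqref{lap}, even if $S=0$, $\sigma=0$ and all derivatives are available (Theorem \ref{det}).

(\textbf{iii}) The bound \eqref{rate} with $S=\tr A$ is optimal already on the much smaller class $-A\preceq\nabla^2f\preceq A$. This holds for $\sigma\ge\eps$ and for every $A\succeq0$ whose effective rank is at least polylogarithmic in \eqref{rate} and whose nonzero eigenvalues are at least a constant times $\eps^2/D$ (Theorem \ref{lower}). Under these conditions the question of Yu and Ho has an exact answer: $b^2n\hat L$ can be replaced by $\sum_sn_sL_s$, and by nothing of smaller order. Under their block Lipschitz assumption, the same answer holds for composite problems with Euclidean block steps $1/L_s$ (Theorem \ref{comp}).

\textbf{Notation:} $\|\cdot\|$ is the Euclidean or operator norm, $a_+=\max\{a,0\}$ and $a_-=(-a)_+$. The letters $c,C$ denote positive absolute constants that may change from line to line. Hessian bounds for $C^{1,1}$ functions hold almost everywhere. Methods are measurable, may be adaptive, and may query and output arbitrary points. The complexity of a class is the least number of calls with which some randomized method finds an $(\eps,1/3)$-solution of every instance.

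\section{Preliminary}
\begin{ass}\label{a1}
The function $f:\R^n\to\R\cup\{+\infty\}$ is bounded below, and $f(x_1)-f^*\le D$ at the initial point $x_1$, where $D>0$. For some $S\ge0$ we have $\Delta f\le S$, in the sense that $f-S\|\cdot\|^2/(2n)$ is superharmonic.
\end{ass}
\begin{ass}\label{a2}
$F(x,\xi)=f(x)+e(x,\xi)$, where $e$ is measurable and $e(\cdot,\xi)$ is locally Lipschitz. Moreover $\E\,e(x,\xi)=0$ for every $x$, and $\E\|\nabla e(x,\xi)\|^2\le\sigma^2$ for almost every $x$.
\end{ass}

For continuous $f$, the condition in Assumption \ref{a1} is \eqref{lap} in the sense of distributions. We use the following standard facts \cite[Section 3.2]{Hor}. Such an $f$ and its weak gradient are locally integrable, $S-\Delta f$ is a nonnegative measure, and radial mollifications of $f$ converge to $f$ at every point. The methods of Section \ref{secup} output points with a density, so $\nabla f$ is almost surely defined there.

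The condition $\Delta f\le S$ is preserved by finite minima and by adding any superharmonic function. For example, the energy $\frac12\sum_i\|z_i\|^2+\sum_{i<j}\|z_i-z_j\|^{-1}$ of $N$ trapped charges in $\R^3$ has $S=3N$, although its gradient and Hessian are unbounded.

Let $\hat\delta_B(y,y')$ be the average of $F(y,\xi)-F(y',\xi)$ over $B$ calls. Suppose that $y,y'$ are independent with law $N(x,\mu^2I_n)$. The Gaussian Poincar\'e inequality $\operatorname{Var}g(y)\le\mu^2\E\|\nabla g(y)\|^2$ (see \cite{BLM}), applied to $g=e(\cdot,\xi)$, gives
\begin{equation}\label{noise}
\E\big|\hat\delta_B(y,y')-f(y)+f(y')\big|^2=\frac2B\,\E_\xi\operatorname{Var}_y e(y,\xi)\le\frac{2\mu^2\sigma^2}{B}.
\end{equation}
Concentration is used in a similar way in \cite{Sh}.

The next lemma replaces the descent lemma. It says that if a Gaussian step rarely gains much, then the gradient is small at a nearby random point. Its proof adapts the truncation idea behind weak-type estimates for martingales \cite{Bur} and for elliptic equations with measure data \cite{BG}.

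\begin{lem}\label{key}
Let $f$ be bounded below, $f(x)<\infty$ and $\mu>0$. Let $u\sim N(0,I_n)$ and $\tau\sim\mathrm{Unif}[0,1]$ be independent, and put $\tilde x=x+\mu\sqrt\tau\,u$. Suppose that either

(a) $f\in C^2$ and $\bar S:=\E[\Delta f(\tilde x)]_+<\infty$, or

(b) $\Delta f\le\bar S$ in the sense of Assumption \ref{a1}, with $\bar S\ge0$.

\noindent Then $\E f(x+\mu u)\le f(x)+\mu^2\bar S/2$, and for every $\eps>0$,
\begin{equation}\label{weak}
\PP\{\|\nabla f(\tilde x)\|>\eps\}\le\frac{6}{\mu\eps}\Big(\E\big[f(x)-f(x+\mu u)\big]_++\frac{\mu^2\bar S}{2}\Big).
\end{equation}
\end{lem}
\begin{proof}
Consider case (a). Let $X_s$ be a Brownian motion started at $x$, and put
\[
t=\mu^2,\qquad Z_s=f(X_s)-f(x),\qquad I_s=\frac12\int_0^s[\Delta f(X_r)]_+\,dr,\qquad a=\E(Z_t)_-+\E I_t.
\]
The point $\tilde x$ has the law of $X_{\tau t}$. Hence $\E I_t=\mu^2\bar S/2$, and $a$ is the bracket in \eqref{weak}.

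Let $\phi\in C^2(\R)$ be concave with $0\le\phi'\le1$. By It\^o's formula,
\begin{equation}\label{super}
\phi(Z_s)+\frac12\int_0^s|\phi''(Z_r)|\,\|\nabla f(X_r)\|^2\,dr-I_s,\qquad 0\le s\le t,
\end{equation}
is a local supermartingale. It is bounded below by the integrable variable $\phi(\inf f-f(x))-I_t$, so Fatou's lemma makes it a supermartingale. We use three choices of $\phi$.

The choice $\phi(z)=z$ gives $\E Z_s\le\E I_s$, which proves the first claim. Letting $\phi$ tend uniformly to $\min\{z,0\}$ gives $\E(Z_s)_-\le\E(Z_t)_-+\E(I_t-I_s)$. Together these yield
\begin{equation}\label{l1}
\E|Z_s|=\E Z_s+2\E(Z_s)_-\le2a,\qquad 0\le s\le t.
\end{equation}
Finally, for $\lambda>0$ choose $\phi$ with $\phi(0)=0$ and $\phi''=-4/(9\lambda)$ on $[-\lambda,\lambda]$. This is possible because $\phi'$ drops by only $8/9$ on that interval. Since $\phi(z)\ge-z_-$, comparing the expectations of \eqref{super} at times $0$ and $t$ gives
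\begin{equation}\label{energy}
\E\int_0^t\mathbf 1\{|Z_s|\le\lambda\}\,\|\nabla f(X_s)\|^2\,ds\le\frac92\lambda a.
\end{equation}
Split according to whether $|Z_{\tau t}|>\lambda$. Markov's inequality with \eqref{l1} and \eqref{energy} shows that
\[
\PP\{\|\nabla f(\tilde x)\|>\eps\}\le\frac{2a}{\lambda}+\frac{9\lambda a}{2\mu^2\eps^2}.
\]
The choice $\lambda=2\mu\eps/3$ proves \eqref{weak}.

In case (b), apply (a) to radial mollifications $f_j$ of $f$. They are smooth, with $f_j\ge\inf f$ and $\Delta f_j\le\bar S$. Also $f_j\to f$ everywhere and $\nabla f_j\to\nabla f$ almost everywhere. The left sides of both claims pass to the limit by Fatou's lemma. The right side of \eqref{weak} converges by bounded convergence.
\end{proof}

\section{Unconstrained nonconvex optimization: ZS-GS}\label{secup}
\subsection{ZS-GS method}
The iteration below is the classical $(1,2)$ evolution strategy \cite{Beyer}, with a fixed radius and averaged comparisons. The last step perturbs the selected iterate, as Lemma \ref{key} requires.

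\begin{framed}
\noindent\textbf{ZS-GS method:}

\noindent\textbf{Input}: Initial point $x_1$, radius $\mu$, iteration limit $T$, batch size $B$.

\noindent\textbf{Step} 0: Draw $R$ uniformly from $\{1,\dots,T\}$.

\noindent\textbf{Step} $k=1,\dots,R-1$: Draw $y_k,y_k'$ independently from $N(x_k,\mu^2I_n)$ and compute $\hat\delta_B(y_k,y'_k)$. Set $x_{k+1}=y_k$ if it is negative, and $x_{k+1}=y_k'$ otherwise.

\noindent\textbf{Output} $\bar x=x_R+\mu\sqrt\tau\,u$, with independent $\tau\sim\mathrm{Unif}[0,1]$ and $u\sim N(0,I_n)$.
\end{framed}

\begin{thm}\label{upper}
Under Assumptions \ref{a1} and \ref{a2}, for every $\eps>0$,
\begin{equation}\label{main}
\PP\{\|\nabla f(\bar x)\|>\eps\}\le\frac6\eps\Big(\frac{D}{T\mu}+\mu S+\sigma\sqrt{\frac2B}\Big).
\end{equation}
For any $f\in C^2$ with $f(x_1)-f^*\le D$, Assumption \ref{a2} alone gives \eqref{main} with $S$ replaced by $\E[\Delta f(\bar x)]_+$.
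\end{thm}
\begin{proof}
For the analysis, continue the iteration up to $x_{T+1}$, independently of $R$. For the first statement put $\bar S_k=S$. For the second, let $\bar S_k$ be the quantity in Lemma \ref{key}(a) at $x=x_k$. In that case $T^{-1}\sum_{k\le T}\E\bar S_k=\E[\Delta f(\bar x)]_+$, which we may assume finite.

Write $\E_k$ for expectation given $x_k$, and put $Z=f(y_k)-f(x_k)$ and $Z'=f(y'_k)-f(x_k)$. Jensen's inequality in $Z'$ and the first claim of Lemma \ref{key} give
\[
\E_k\min\{Z,Z'\}\le\E_k\min\{Z,\mu^2\bar S_k/2\}\le\mu^2\bar S_k/2-\E_kZ_-.
\]
If the method selects the worse point, the error in $\hat\delta_B$ is at least $|Z-Z'|$. So the loss from a wrong selection never exceeds that error, and \eqref{noise} gives
\begin{equation}\label{step}
\E_kf(x_{k+1})\le f(x_k)-\E_kZ_-+\mu^2\bar S_k/2+\mu\sigma\sqrt{2/B}.
\end{equation}
In particular, each $f(x_k)$ is integrable. By \eqref{step}, the bracket in \eqref{weak} at $x=x_k$ is at most
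\[
f(x_k)-\E_kf(x_{k+1})+\mu^2\bar S_k+\mu\sigma\sqrt{2/B}.
\]
Take expectations in \eqref{weak}, average over $k=1,\dots,T$, and use $f(x_{T+1})\ge f^*$.
\end{proof}

\begin{cor}\label{corup}
Under Assumptions \ref{a1} and \ref{a2}, choose
\begin{equation}\label{par}
T=1+\Big\lfloor\frac{54^2SD}{\eps^2}\Big\rfloor,\qquad
\mu=\frac{54D}{T\eps},\qquad
B=1+\Big\lfloor\frac{2\cdot54^2\sigma^2}{\eps^2}\Big\rfloor.
\end{equation}
Then ZS-GS returns an $(\eps,1/3)$-solution, and its number of calls is bounded by \eqref{rate}.
\end{cor}
\begin{proof}
Each of the three terms in the bracket of \eqref{main} is at most $\eps/54$. The method makes at most $(T-1)B$ calls.
\end{proof}

\begin{rmk}
The second statement of Theorem \ref{upper} needs no global curvature bound, and it benefits from cancellation between eigenvalues. For $f(U,V)=\frac12\|UV^T-M\|_F^2$ with $U\in\R^{p\times k}$ and $V\in\R^{q\times k}$, the Laplacian is $p\|V\|_F^2+q\|U\|_F^2$, whatever the data $M$. The nuclear norm of the Hessian at the origin is $2k$ times that of $M$.
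\end{rmk}

\subsection{Two-phase optimization scheme for ZS-GS}
Following \cite{GL,YH}, we run the method several times and then select a candidate. The selection estimates only the length of each gradient, so its cost does not involve $n$. It needs finite differences to be reliable at a random point, uniformly over our class.

\begin{lem}\label{diff}
Fix $n$, $S\ge0$ and $G,\mu,\delta,p>0$. There is $\nu_0>0$, depending only on these numbers, with the following property. Let $\Delta f\le S$, $f(x)-\inf f\le G$ and $0<\nu\le\nu_0$. Let $\tilde x$ be as in Lemma \ref{key}, and let $w\sim N(0,I_n)$ be independent of it. Then
\[
\PP\big\{|f(\tilde x+\nu w)-f(\tilde x)-\nu\ip{\nabla f(\tilde x)}{w}|>\nu\delta\big\}\le p.
\]
\end{lem}
\begin{proof}
The proof is in the Appendix.
\end{proof}

\begin{framed}
\noindent\textbf{Two-phase ZS-GS:}

\noindent\textbf{Input}: Initial point $x_1$, number of runs $N_1$, odd number of tests $N_2$, test radius $\nu$.

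\noindent\textbf{Optimization phase}: Run ZS-GS independently $N_1$ times, with $T,\mu,B$ given by \eqref{par} for the tolerance $\eps/6$. Call the outputs $\bar x_1,\dots,\bar x_{N_1}$.

\noindent\textbf{Post-optimization phase}: For each $i$, let $M_i$ be the median of $N_2$ independent copies of $|\hat\delta_B(y,y')|/(\sqrt2\,\nu)$, where $y,y'$ are independent with law $N(\bar x_i,\nu^2I_n)$.

\noindent\textbf{Output} a candidate $\bar x_*$ with the smallest $M_i$.
\end{framed}

\begin{thm}\label{twophase}
Let Assumptions \ref{a1} and \ref{a2} hold and let $\Lambda\in(0,1)$. Take $N_1=\lceil\log_3(3/\Lambda)\rceil$, and let $N_2$ be the least odd integer above $20\log(6N_1/\Lambda)$. If $\nu$ is below a positive threshold depending only on $n,S,D,\eps,\Lambda$, then $\bar x_*$ is an $(\eps,\Lambda)$-solution. The number of calls is
\[
O\Big(\Big(1+\frac{\sigma^2}{\eps^2}\Big)\Big(\frac{SD}{\eps^2}+\log\frac2\Lambda\Big)\log\frac2\Lambda\Big).
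\]
\end{thm}
\begin{proof}
By Corollary \ref{corup}, some candidate is $(\eps/6)$-stationary, except with probability $\Lambda/3$.

Call a point $y$ regular if
\[
\PP_w\big\{|f(y+\nu w)-f(y)-\nu\ip{\nabla f(y)}{w}|>\nu\eps/60\big\}\le1/40.
\]
In each run, summing \eqref{step} and using \eqref{par} gives $\E f(x_R)-f^*\le3D$. Apply Lemma \ref{diff} at $x=x_R$, with $G=18N_1D/\Lambda$, $\delta=\eps/60$ and $p=\Lambda/(240N_1)$. By two uses of Markov's inequality, a candidate is irregular with probability at most $3D/G+40p=\Lambda/(3N_1)$.

At a regular candidate, each test statistic has the form $\big|\,\|\nabla f(\bar x_i)\|\zeta+\eta\,\big|$ with $\zeta\sim N(0,1)$. The two Taylor remainders contribute at most $\eps/40$ to $|\eta|$, except with probability $1/20$. The same holds for the sampling error, by \eqref{noise} and Chebyshev's inequality. Both $\PP\{|\zeta|\ge0.3\}$ and $\PP\{|\zeta|\le1.2\}$ exceed $0.76$. So a single statistic satisfies each of the bounds
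\[
0.3\|\nabla f(\bar x_i)\|-\eps/20\ \le\ \cdot\ \le\ 1.2\|\nabla f(\bar x_i)\|+\eps/20
\]
with probability at least $0.66$. By Hoeffding's inequality, $M_i$ satisfies both, except with probability $2e^{-N_2/20}\le\Lambda/(3N_1)$.

With probability at least $1-\Lambda$ none of these exceptions occurs. Then $\|\nabla f(\bar x_*)\|\le4\min_i\|\nabla f(\bar x_i)\|+\eps/3\le\eps$. The number of calls is at most $N_1(T-1+N_2)B$.
\end{proof}

The threshold for $\nu$ depends on $n$, and we do not compute it. It has no effect on the number of calls.

\section{Unconstrained nonconvex optimization: lower bounds}
\subsection{Deterministic methods}
\begin{thm}\label{det}
Let $n\ge3$, $D,\eps>0$ and $N<\infty$. Consider a deterministic method that makes at most $N$ queries, each returning the exact value and all derivatives of $f$ at a point. There is $f\in C^\infty(\R^n)$ with $\Delta f\le0$ and $f(x_1)-f^*\le D$ for which the output has gradient norm $2\eps$.
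\end{thm}
\begin{proof}
Fix a unit vector $v$. Answer a query at $z$ with the value and derivatives at $z$ of $\ell_z(y)=2\eps\ip{v}{y-z}$. Let $\mathcal Z$ consist of $x_1$, the queries and the output. Choose $0<r\le D/(8\eps)$ so that the closed balls $B(z,r)$, $z\in\mathcal Z$, are disjoint. Then $|\ell_z|\le D/4$ on $B(z,r)$. Put
\[
p(y)=-D+\eta\sum_{z\in\mathcal Z}\|y-z\|^{2-n},
\]
with $\eta>0$ so small that $p\le-D/2$ outside the balls $B(z,r/2)$. Let $\rho$ be smooth and convex, with $\rho(s)=|s|$ for $|s|\ge D/8$. Define $f=\frac12(p+\ell_z-\rho(p-\ell_z))$ on $B(z,r)\setminus\{z\}$, put $f(z)=0$, and let $f=p$ elsewhere.

Then $f=\ell_z$ near $z$, and $f=p$ when $r/2<\|y-z\|\le r$. So $f$ is smooth and agrees with all the answers. Locally it is a concave function of harmonic functions, so $\Delta f\le0$. At each point of $B(z,r)$, either $f=\min\{p,\ell_z\}\ge-D$, or $|p-\ell_z|\le D/8$ and $f\ge-3D/8$. Hence $f\ge-D$ everywhere, while $f(x_1)=0$.
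\end{proof}

By contrast, when $S=0$ the method of Corollary \ref{corup} succeeds without a single call.

\subsection{Randomized methods}
\begin{thm}\label{lower}
There are absolute constants $c_0,C_0>0$ with the following property. Let $A\ne0$ be a positive semidefinite $n\times n$ matrix, let $D>0$ and $\sigma\ge\eps>0$, and put $Q=\tr(A)D\sigma^2/\eps^4$. Suppose that
\begin{equation}\label{cond}
\text{every nonzero eigenvalue of $A$ is at least }\frac{C_0\eps^2}{D},
\qquad\text{and}\qquad\frac{\tr A}{\|A\|}\ge C_0\log^2Q.
\end{equation}
For every randomized method making at most $c_0Q$ SZO calls, there is an instance on which its output is $\eps$-stationary with probability below $1/4$. In this instance $f\in C^{1,1}$, $-A\preceq\nabla^2f\preceq A$ and $f(x_1)-f^*\le D$. The noise is affine, $e(x,\xi)=\xi_0+\ip{\xi'}{x}$, with $(\xi_0,\xi')$ centered Gaussian and $\E\|\xi'\|^2=\sigma^2$.
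\end{thm}

The hard function hides a sequence of keys that must be found in order, in the spirit of Carmon et al.\ \cite{CDHS}. A search tree lets a long sequence fit into few dimensions. Other hierarchical constructions with this purpose appear in \cite{Wu,XY}. Linear noise is the device of Duchi et al.\ \cite{DJWW}. To obtain the whole trace, we use one such function for each dyadic group of eigenvalues and bound the information gained about all of them together.

\emph{The tree.} Let $\cT_0$ be a leaf. The tree $\cT_k$ has a root of rank $2k$. Its right child is a leaf, and its left child is a node of rank $2k-1$ whose two subtrees are copies of $\cT_{k-1}$. Fix $m\ge1$ and put $J=2^{m+1}-2$. Number the internal nodes of $\cT_m$ by $1,\dots,J$ and the leaves by $0,\dots,J$, from left to right. Thus leaf $j-1$ is the last leaf in the left subtree of node $j$, leaf $j$ is the first leaf in its right subtree, and the root is node $J$.

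Write $i(j)$ for the rank of node $j$. Induction on $m$ gives the following facts. Ranks decrease along every path, $i(j+1)\le i(j)+2$, and there are $2^{m-1}$ nodes of rank one. A subtree whose root has rank $i$ contains at most $2^{1+(i-i')/2}$ nodes of rank $i'$.

\emph{The keys.} Let $d\ge4m$ be even. Split $x\in\R^d$ into parts $x_{[1]},\dots,x_{[2m]}$. The first has dimension $d/2$, and each of the others has dimension at least $\lfloor d/(4m)\rfloor$. Put
\[
\gamma=2^{1/12},\qquad r_i=\gamma^{4i},\qquad y_i=x_{[i]}/r_i.
\]
Node $j$ has a key $v_j\in\{\pm1/\sqrt{d'}\}^{d'}$, where $d'$ is the dimension of part $i(j)$. Its region is $\cB_j=\{x:\|y_{i(j)}-v_j\|\le1/2\}$. Keys are \emph{separated} if distinct nodes of equal rank have disjoint regions.

\emph{The function.} Let $\vartheta(s)$ equal $1$ for $s\le1/4$, equal $\cos^2(2\pi(s-1/4))$ on $[1/4,1/2]$, and vanish for $s\ge1/2$. Put $\theta_j(x)=\vartheta(\|y_{i(j)}-v_j\|)$. Consider the walk from the root that goes right at node $j$ with probability $\theta_j(x)$, and left otherwise. Let $\beta_t(x)$ be the probability that it ends at leaf $t$.

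Fix a smooth $\psi\ge0$ on $[0,\infty)$ with $|\psi'|\le1$, $\psi(s)=s$ on $[0,2]$ and $\psi=0$ on $[6,\infty)$. The map $\Psi(y)=\psi(\|y\|)y/\|y\|$ has norm at most $3$, and its Jacobian $\Psi'$ has norm at most $1$. Let $W(y)=\|y\|^2/2$ for $\|y\|\le2$, and $W(y)=2\|y\|-2$ otherwise. For a large absolute constant $K$, define
\begin{align*}
V_t(x)&=K\sum_{j=1}^t\gamma^{5i(j)}+r_{i(t+1)}\ip{v_{t+1}}{\Psi(y_{i(t+1)})},\\
H(x)&=\sum_{i=1}^{2m}r_iW(y_i)-\sum_{t=0}^J\beta_t(x)V_t(x),
\end{align*}
where the inner product is omitted for $t=J$. Thus leaf $t$ pays a reward $V_t$ whose slope points to the next key.

A \emph{bit} is one coordinate of a key of rank one. For a bit $\alpha$, let $H^\alpha$ be the function obtained by changing its sign.

\begin{lem}\label{hard}
There are absolute constants $K,C_1\ge1$ for which the following hold.

(a) If the keys are separated, then $H\in C^{1,1}$, $\|\nabla^2H\|\le C_1$ and $H(0)-\inf H\le C_12^m$.

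(b) If the keys are separated and $\|\nabla H(x)\|\le1/8$, then $x\in\cB_J$.

(c) If the keys of rank at least two are separated, then the vector $\dd(x)=(H^\alpha(x)-H(x))_\alpha$ is $(C_1/\sqrt d)$-Lipschitz. Moreover, there is a finite $M$ with $\|\dd(sx)-s\,\dd(x)\|\le M(1-s)$ for all $x$ and all $|s|\le1$.
\end{lem}
\begin{proof}
The proof is in the Appendix.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We may assume that $x_1=0$ and that $A$ is diagonal, with entries $\lambda_1\ge\lambda_2\ge\cdots$. Put $\lambda_l=0$ for $l>n$, and $S=\tr A$. Let the method make $N\le c_0Q\le Q$ calls. Together with its output, it names at most $2N+1$ points.

\emph{Step 1: the instances.} Let $g_0$ be the largest integer with $2^{g_0+1}\le S/(2\|A\|)$. Group $g$ consists of the $d_g=2^g$ coordinates with index in $(2^g,2^{g+1}]$. Put $\ell_g=\lambda_{2^{g+1}}$, and keep the groups with $g\ge g_0$ and $\ell_g>0$. They satisfy $d_g\ge(C_0/8)\log^2Q$ and
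\[
S':=\sum_gd_g\ell_g\ge\frac12\sum_{l\ge2^{g_0+1}}\lambda_l\ge\frac S4.
\]
Define
\[
q_g=\frac{d_g\ell_g}{S'},\qquad\eps_g=16\eps\sqrt{q_g},\qquad h_g=\frac{C_1\eps_g}{\ell_g},\qquad
m_g=\Big\lfloor\log_2\frac{\ell_gD}{256C_1^2\eps^2}\Big\rfloor.
\]
By \eqref{cond}, $m_g\ge1$, $2^{m_g+1}\le Q$ and $d_g\ge4m_g$. Let $H_g$ be the function above with parameters $(d_g,m_g)$. All keys are independent and uniform. Writing $x_g$ for the coordinates of group $g$, set
\[
f(x)=\sum_g\eps_gh_gH_g(x_g/h_g).
\]
Suppose that all keys are separated. By Lemma \ref{hard}(a), the $g$th term has Hessian norm at most $\ell_g$ and gap at most $q_gD$, so $f$ is admissible. By Lemma \ref{hard}(b), this term has gradient norm above $2\eps\sqrt{q_g}$ unless $x_g/h_g$ lies in the last region of the group. Hence an $\eps$-stationary point lies in the last regions of groups whose weights $q_g$ sum to at least $3/4$.

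The noise components are independent. We take $\xi'_g\sim N(0,q_g\sigma^2I/d_g)$, $\xi'=0$ on unused coordinates, and $\xi_0\sim N(0,\varsigma^2)$. The number $\varsigma$ is chosen in Step 3.

\emph{Step 2: no region can be skipped.} Consider a key of dimension $d'$. It has inner product at least $1/2$ with another given key with probability at most $e^{-d'/8}$, by Hoeffding's inequality. If $\|y-v_j\|\le1/2$, then $\ip{v_j}{y/\|y\|}\ge\sqrt3/2$. So a fixed point lies in $\cB_j$ with probability at most $e^{-3d'/8}$.

Fix a group and one of its nodes $t$. Run the method, with the same randomness and noise, on the function obtained by replacing $\theta_j$ by $0$ for all $j\ge t$. That function has $\beta_s=0$ for $s\ge t$, so it does not depend on the keys $v_j$ with $j>t$. The preceding bound therefore applies to each point of this run and each $\cB_j$ with $j>t$. The modified and true runs agree up to and including the first time they name a point of $\bigcup_{j\ge t}\cB_j$. Unless the modified run meets some $\cB_j$ with $j>t$, that point lies in $\cB_t$.

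Every part of group $g$ has dimension at least $d_g/(8\log_2Q)$. A union bound gives an exceptional event of probability at most
\[
CQ^3\sum_g\exp\big(-d_g/(64\log_2Q)\big)\le1/10,
\]
for large $C_0$. Outside it, all keys are separated, and whenever the last region of a group is visited, so are all its other regions. Let $\mathcal E$ be the event that the groups in which all regions of rank one are visited have total weight at least $3/4$. Outside the exceptional event, success implies $\mathcal E$.

\emph{Step 3: information per call.} Condition on the method's internal randomness, and on separated keys of rank at least two. Let $v$ be the vector of all bits of all groups, and let $P_v$ be the law of the sequence $Y$ of answers. Put
\[
\dd(x)=(f^\alpha(x)-f(x))_\alpha,\qquad\|x\|_*^2=\E\ip{\xi'}{x}^2,\qquad\kappa=16C_1\eps/\sigma.
\]
Lemma \ref{hard}(c) gives $\|\dd(x)-\dd(x')\|\le\kappa\|x-x'\|_*$ and $\|\dd(sx)-s\,\dd(x)\|\le M(1-s)$ for $|s|\le1$. There are finitely many choices of keys, so one $M$ serves for all of them. Take $\varsigma=M/\kappa$.

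The answer to a call $(x,x')$ is Gaussian. Its covariance $\Sigma$ does not depend on $v$, and is given by $w^T\Sigma w=\varsigma^2(w_1+w_2)^2+\|w_1x+w_2x'\|_*^2$. For $w=(1,-s)$ with $|s|\le1$, inserting $\dd(sx')$ gives
\[
\|w_1\dd(x)+w_2\dd(x')\|^2\le\big(\kappa\|x-sx'\|_*+M(1-s)\big)^2\le2\kappa^2\,w^T\Sigma w.
\]
By symmetry and scaling, the outer inequality holds for all $w\in\R^2$. Apply it to an orthonormal eigenbasis of $\Sigma$. Changing a bit does not shift the mean in a null direction, and the Gaussian relative entropies of one answer, summed over all bits, are at most $2\kappa^2$. The chain rule gives $\sum_\alpha\KL(P_v\|P_{v^\alpha})\le2\kappa^2N$.

We convert this into a bound on mutual information by a logarithmic Sobolev inequality, as in \cite{ALPC}. On the discrete cube it reads $\operatorname{Ent}(\phi^2)\le\frac12\sum_\alpha\E(\phi(v)-\phi(v^\alpha))^2$; see \cite{BLM}. Apply it to the square root of the density $p_v(Y)$ with respect to a common dominating measure, and integrate over $Y$. Since $\int(\sqrt p-\sqrt{p'})^2\le\KL(p\|p')$, we obtain
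\begin{equation}\label{info}
I(v;Y)\le\kappa^2N\le256C_1^2c_0\,SD/\eps^2.
\end{equation}

\emph{Step 4: information needed.} Group $g$ has $k_g=2^{m_g-1}d_g/2\ge cq_gSD/\eps^2$ bits. Let $k_*$ be the least number of bits in a set of groups of total weight at least $3/4$. Then $k_*\ge cSD/\eps^2\ge cC_0$.

Suppose for a moment that $Y$ were independent of $v$. Given $Y$, the regions of rank one would be visited independently. In group $g$ each would be visited with probability at most $(2N+1)e^{-3d_g/16}\le e^{-d_g/8}$, and all of them with probability at most $e^{-k_g/4}$. Summing over sets of groups, $\mathcal E$ would have probability at most
\[
e^{-k_*/8}\prod_g\big(1+e^{-k_g/8}\big)\le2e^{-k_*/8},
\]
where we used $k_g\ge2^{g-1}$ and that $g_0$ is large. Data processing for relative entropy now bounds the true conditional probability:
\[
\PP(\mathcal E)\le\frac{I(v;Y)+\log2}{k_*/8-\log2}\le\frac1{10},
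\]
by \eqref{info}, if $c_0$ is small and $C_0$ is large.

So the probability that the keys are separated and the method succeeds is at most $1/5$. The keys are separated with probability at least $9/10$. For some separated keys, the success probability is therefore at most $2/9$.
\end{proof}

\begin{cor}\label{law}
Let $\sigma\ge\eps$.

(a) Let $A$ satisfy \eqref{cond}. Consider any class whose instances satisfy Assumptions \ref{a1} and \ref{a2} with $S=\tr A$, and which contains all instances of the form described in Theorem \ref{lower}. Its complexity is $\Theta(SD\sigma^2/\eps^4)$. This covers the following conditions, imposed either on $f$ or on every sample.
\begin{center}\upshape
\begin{tabular}{lll}
Condition & $A$ & $S$\\\hline
$L$-Lipschitz gradient & $LI_n$ & $nL$\\
Schatten $p$-norm of the Hessian at most $L$, $p\ge1$ & $n^{-1/p}LI_n$ & $n^{1-1/p}L$\\
Block Lipschitz constants $L_1,\dots,L_b$ & $\operatorname{diag}(L_sI_{n_s})$ & $\sum_sn_sL_s$
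\end{tabular}
\end{center}

(b) Put $Q=SD\sigma^2/\eps^4$, and suppose that $\min\{n,SD/\eps^2\}\ge C\log^2(2+Q)$. The class defined by Assumptions \ref{a1} and \ref{a2} has complexity $\Theta(Q)$. If a call may instead return one full gradient $\nabla F(x,\xi)$ of a fresh sample, $\Omega(Q/\log^2Q)$ calls are still needed.
\end{cor}
\begin{proof}
Part (a) combines Corollary \ref{corup} and Theorem \ref{lower}. Each listed condition follows from $-A\preceq\nabla^2f\preceq A$ and implies $\Delta f\le\tr A$. Affine noise does not change Hessians.

For (b), let $A$ be $S/r$ times a coordinate projection of rank $r=\lceil C_0\log^2Q\rceil$. Then \eqref{cond} holds. For gradient calls, Step 2 is unchanged, since the two functions compared there agree on an open set. In Step 3, each of the at most $r$ used coordinates of a gradient contributes at most $\kappa^2/2$ to the summed relative entropy. Thus \eqref{info} becomes $I(v;Y)\le r\kappa^2N$, and the proof applies when $N\le c_0Q/r$.
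\end{proof}

\begin{rmk}
The hard instances for the block class have $\hat L$-Lipschitz sample gradients. Adding a global constant $L_f\ge\hat L$, as in \cite{YH}, therefore leaves the complexity unchanged. The restriction to two evaluations per sample does matter for Theorem \ref{lower}: with more evaluations of each smooth sample, variance reduction achieves $O(n\eps^{-3})$ \cite{Ji}.
\end{rmk}

\section{Constrained composite optimization}
Yu and Ho also study $\min_{x\in X}\{\Phi(x)=f(x)+\sum_s\chi_s(x^{(s)})\}$. Here $X=X_1\times\dots\times X_b$, each $X_s\subseteq\R^{n_s}$ is closed and convex, and each $\chi_s:\R^{n_s}\to\R$ is convex. In this section we return to their block assumption.

\begin{ass}\label{a3}
Almost surely, $F(\cdot,\xi)$ is continuously differentiable on $\R^n$, and $\nabla_sF(\cdot,\xi)$ is $L_s$-Lipschitz in block $s$, with $L_s>0$. The gradient $\nabla F(x,\xi)$ has mean $\nabla f(x)$ and variance at most $\sigma^2$ at every $x$. Also $x_1\in X$ and $\Phi(x_1)-\inf_X\Phi\le D$.
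\end{ass}

Define the block step and the generalized gradient $\mathcal P=(\mathcal P_1,\dots,\mathcal P_b)$ by
\[
P_s(x,g)=\arg\min_{y\in X_s}\Big\{\ip gy+\frac{L_s}2\|y-x^{(s)}\|^2+\chi_s(y)\Big\},\qquad
\mathcal P_s(x)=L_s\big(x^{(s)}-P_s(x,\nabla_sf(x))\big).
\]
The upper bound below is a standard block descent argument in the style of \cite{Nes,DL}. The new part is its optimality.

\begin{thm}\label{comp}
Under Assumption \ref{a3}, a method that performs one block step per iteration finds $\bar x\in X$ with $\|\mathcal P(\bar x)\|\le\eps$, with probability at least $2/3$. Its number of calls is bounded by \eqref{rate} with $S=\sum_sn_sL_s$. If $\sigma\ge\eps$ and $\operatorname{diag}(L_sI_{n_s})$ satisfies \eqref{cond}, this order is optimal in the worst case over $X$, the $\chi_s$ and $F$.
\end{thm}
\begin{proof}
When $X=\R^n$ and $\chi_s=0$ we have $\mathcal P=\nabla f$, so Theorem \ref{lower} gives the lower bound.

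For the upper bound, put $\bar L=\sum_sL_s$, $T=\lceil160\bar LD/\eps^2\rceil$, $B=1+\lfloor800\sigma^2/\eps^2\rfloor$ and $\nu=\eps/(20\sqrt n\hat L)$. At an iterate $x$, choose block $s$ with probability $L_s/\bar L$. Estimate each of its $n_s$ partial derivatives by averaging $B$ forward differences with increment $\nu$. Call the resulting vector $g_s$, and obtain $x^+$ by replacing $x^{(s)}$ with $P_s(x,g_s)$. Output a uniformly chosen one of $x_1,\dots,x_T$.

Each difference quotient is within $\hat L\nu/2$ of the corresponding sample derivative. So the errors $\eta_s=g_s-\nabla_sf(x)$ satisfy
\[
\sum_s\E\|\eta_s\|^2\le2\sigma^2/B+n\hat L^2\nu^2/2\le3\eps^2/800.
\]
The optimality condition of the step, block smoothness and Young's inequality give $\Phi(x^+)\le\Phi(x)-L_s\|x^+-x\|^2/4+\|\eta_s\|^2/L_s$. Nonexpansiveness of the proximal map gives $\|\mathcal P_s(x)\|\le L_s\|x^+-x\|+\|\eta_s\|$. Therefore
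\[
\|\mathcal P_s(x)\|^2\le8L_s\big(\Phi(x)-\Phi(x^+)\big)+10\|\eta_s\|^2.
\]
Take expectations, sum over $s$ and average over the iterates. This yields $\E\|\mathcal P(\bar x)\|^2\le8\bar LD/T+3\eps^2/80<\eps^2/6$. The expected number of calls is at most $(T-1)BS/\bar L$. Stop the method before it exceeds six times this bound. By Markov's inequality, the total failure probability is at most $1/3$.
\end{proof}

\section{Concluding remarks}
An upper bound on the Laplacian suffices for finding stationary points of unconstrained problems from noisy function values, at a cost independent of the dimension. When $\sigma\ge\eps$ and \eqref{cond} holds, Lipschitz, Schatten and block assumptions give the same two-point complexity as the Laplacian bound they imply.

Several questions are not settled here. (1) We have not proved Theorem \ref{lower} for $\sigma<\eps$, or for matrices of bounded effective rank. (2) An explicit test radius in Theorem \ref{twophase}, preferably independent of $n$, would be useful in practice. (3) Theorem \ref{comp} still uses block Lipschitz constants. It would be interesting to know which feasible sets admit an analogue of Lemma \ref{key}.

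\section{Appendix}
\noindent\textbf{Proof of Lemma \ref{diff}:}
\begin{proof}
We may assume $x=0$ and $\inf f=0$. All bounds below are uniform in $f$. Choose $r$ so large that $\|\tilde x\|\le r$, $\|w\|\le r$ and $\tau\ge1/r$, except with probability $p/2$. Given $\tau\ge1/r$, the point $\tilde x$ has a bounded density. For each $h$ and almost every $y$,
\[
f(y+h)-f(y)-\ip{\nabla f(y)}{h}=\int_0^1\ip{\nabla f(y+sh)-\nabla f(y)}{h}\,ds.
\]
By Markov's inequality, it suffices to prove that
\begin{equation}\label{trans}
\int_{\|y\|\le r}\|\nabla f(y+h)-\nabla f(y)\|\,dy\to0\quad\text{as }h\to0,\text{ uniformly in }f.
\end{equation}
Lemma \ref{key} gives $\E f(u)\le G+S/2$. Since $f\ge0$, this bounds the integral of $f$ over every fixed ball. Testing the nonnegative measure $S-\Delta f$ against a smooth cutoff then bounds the total variation of $\Delta f$ on the ball $U$ of radius $r+2$.

Let $E$ be the fundamental solution of the Laplacian. On $U$ we have $f=E*(\mathbf 1_U\Delta f)+f_0$ almost everywhere, where $f_0$ is harmonic with bounded $L^1(U)$ norm. Interior estimates bound $\nabla^2f_0$ on the ball of radius $r+1$, so $f_0$ satisfies \eqref{trans}. The contribution of the convolution to \eqref{trans} is at most
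\[
|\Delta f|(U)\int_{\|y\|\le2r+2}\|\nabla E(y+h)-\nabla E(y)\|\,dy.
\]
This tends to zero because $\nabla E$ is locally integrable.
\end{proof}

\noindent\textbf{Proof of Lemma \ref{hard}:}
\begin{proof}
In parts (a) and (b), $C$ does not depend on $K$. Let $K\ge16$. Since $\|\Psi\|\le3$ and $i(j+1)\le i(j)+2$, the inner product terms contribute at most $8r_{i(j)}$ to $|V_j-V_{j-1}|$. Thus
\[
\tfrac12K\gamma^{5i(j)}\le V_j-V_{j-1}\le\tfrac32K\gamma^{5i(j)}.
\]
So the rewards increase from left to right. Below a node of rank $i$ they vary by at most $3K\sum_{i'\le i}\gamma^{6(i-i')+5i'}\le CK\gamma^{6i}$.

Let $p_j$ be the probability that the walk visits node $j$. Let $\Gamma_j$ be the expected reward of the walk started at its right child, minus that of the walk started at its left child. Then
\begin{equation}\label{gam}
\tfrac12K\gamma^{5i(j)}\le\Gamma_j\le CK\gamma^{6i(j)}.
\end{equation}

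(a) Freeze the rewards, and regard $\beta=(\beta_t)_t$ and $\sum_t\beta_tV_t$ as functions of $\theta\in[0,1]^J$. Both are affine in each $\theta_j$. Since $\beta$ is a probability vector, its first and second partial derivatives have $\ell_1$ norm at most $2$ and $4$. The derivative of $\sum_t\beta_tV_t$ in $\theta_j$ is $p_j\Gamma_j$. By \eqref{gam} and affinity, this derivative and each of its partial derivatives have size at most $CK\gamma^{6i(j)}$.

Near any point, at most one $\theta_j$ of each rank $i$ is nonconstant. It is $C^{1,1}$, with $\|\nabla\theta_j\|\le C/r_i$ and $\|\nabla^2\theta_j\|\le C/r_i^2$. Also $\|\nabla V_t\|\le1$ and $\|\nabla^2V_t\|\le C$. The chain rule gives
\[
\|\nabla^2H\|\le C+C\sum_i\frac1{r_i}+CK\sum_{i'\le i}\frac{\gamma^{6i'}}{r_ir_{i'}}\le CK.
\]
The gap bound follows from $W\ge W(0)=0$ and $|V_t|\le CK\gamma^{12m}=CK2^m$.

(b) Since $\vartheta'=-4\pi\sqrt{\vartheta(1-\vartheta)}$, the gradient of $H$ in part $i$ is
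\begin{equation}\label{grad}
\nabla W(y_i)-\sum_{j:\,i(j)=i}\beta_{j-1}\Psi'(y_i)^Tv_j+\sum_{j:\,i(j)=i}\omega_j\frac{y_i-v_j}{\|y_i-v_j\|},
\qquad\omega_j=\frac{4\pi p_j\Gamma_j}{r_i}\sqrt{\theta_j(1-\theta_j)}.
\end{equation}
Terms with $\omega_j=0$ are omitted, and at most one $\omega_j$ of each rank is nonzero. Suppose that $\|\nabla H(x)\|\le1/8$. The first two terms of \eqref{grad} have norms at most $2$ and $1$, so $\omega_j<4$. By \eqref{gam},
\[
p_j^2\theta_j(1-\theta_j)\le K^{-2}\gamma^{-2i(j)}\qquad\text{for every }j.
\]

Follow the path from the root that always takes a more likely child. If $p_j\ge1/2$ at a node $j$ of this path, the walk leaves the path there with probability
\[
p_j\min\{\theta_j,1-\theta_j\}\le4p_j^2\theta_j(1-\theta_j)\le4K^{-2}\gamma^{-2i(j)}.
\]
Ranks decrease along the path, and $4\sum_{i'\ge i}\gamma^{-2i'}\le37\gamma^{-2i}$. By induction, every node $j$ on the path has $1-p_j\le37K^{-2}\gamma^{-2i(j)}<1/2$. The final leaf $t$ has $1-\beta_t\le37K^{-2}$.

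If $t=J$, then $\theta_J\ge1/2$, and so $x\in\cB_J$. Suppose instead that $t<J$, and put $j=t+1$ and $i=i(j)$. The path turns left at $j$. Hence $\theta_j\le1/2$, that is, $\|y_i-v_j\|\ge3/8$. Any other node $j'$ of rank $i$ has $p_{j'}\le1-p_j$, so \eqref{gam} gives $\omega_{j'}\le C/K$. Therefore \eqref{grad} is within $C/K+2(1-\beta_t)$ of
\[
\nabla W(y_i)-\Psi'(y_i)^Tv_j+\omega_j\frac{y_i-v_j}{\|y_i-v_j\|}.
\]
If $\|y_i\|\le2$, this vector is $y_i-v_j$ times a factor that is at least one, so its norm is at least $3/8$. If $\|y_i\|>2$, then $\omega_j=0$ and its norm is at least $1$. For large $K$, both cases contradict $\|\nabla H(x)\|\le1/8$. Fix such a $K$.

(c) A node $j$ of rank one has the leaves $j-1$ and $j$ as children, and $i(j+1)=2$. Its key enters $H$ only through the term
\[
-p_j(x)\Big[(1-\theta_j)\,r_1\ip{v_j}{\Psi(y_1)}+\theta_j\big(K\gamma^5+r_2\ip{v_{j+1}}{\Psi(y_2)}\big)\Big].
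\]
The probabilities $p_j$ of the nodes of rank one depend only on higher keys. They satisfy $\sum_jp_j\le1$ and, as in (a), $\sum_j\|\nabla p_j\|\le C$.

The bracket vanishes for $\|y_1\|\ge6$. Since $\|v_j\|=1$, it is a fixed, locally $C^{1,1}$ function of the three scalars
\[
\|y_1\|^2,\qquad\ip{v_{j+1}}{\Psi(y_2)},\qquad\ip{v_j}{y_1}.
\]
These scalars and their gradients are bounded when $\|y_1\|\le6$. Changing the sign of coordinate $l$ of $v_j$ adds $-2v_{j,l}y_{1,l}$ to the third scalar, where $|v_{j,l}|=\sqrt{2/d}$. So the bracket changes by at most $C|y_{1,l}|/\sqrt d$. The derivative of this change in a unit direction $z$ has size at most $C(|y_{1,l}|+|z_{[1],l}|)/\sqrt d$. Summing squares over $l$ shows that the vector of changes at node $j$ has norm and Lipschitz constant at most $C/\sqrt d$. With the bounds on $p_j$, the product rule gives the same conclusion for $\dd$.

Finally, let $\Pi$ project each $y_i$ radially onto the ball of radius $6$. Then $\dd=\dd\circ\Pi$, the map $\Pi$ is bounded, and $\|\Pi(sx)-\Pi(x)\|\le(1-s)\|\Pi(x)\|$ for $0\le s\le1$. Since $\dd$ is bounded and Lipschitz, the last claim follows for these $s$. For $-1\le s<0$ it follows from boundedness alone.
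\end{proof}

\end{document}
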